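# A Self-Tuning Proximal Point Approach for State Estimation in Õ(D + (nD)^{1/3}) Rounds on Unknown Unweighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares estimation from relative measurements is a basic task for multi-agent systems, and its main cost is communication. This work determines that cost in the worst case, up to polylogarithmic factors. The network has $n$ agents, $m$ links and diameter $D$. The agents do not know the topology, each link carries $O(\log n)$ bits per round, and the data are polynomially bounded integers. For equally weighted measurements, a randomized Proximal Point scheme is shown to reach inverse-polynomial accuracy in
$$\tilde O\big(D+\min\{(nD)^{1/3},(mD^2)^{1/4}\}\big)$$
rounds, tuning included. A worst-case lower bound, matching up to polylogarithmic factors, is proved for $D\ge 10\log_2 n$. The previous bound for general topologies was $n^{o(1)}(D+\sqrt n)$. For arbitrary polynomially bounded integer weights, the same scheme takes $\tilde O(D+\sqrt n)$ rounds.

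## 1. Introduction

Clock synchronization, sensor localization and camera calibration all require a group of agents to recover their states from noisy differences measured along the links of a network (Barooah and Hespanha, 2007). The least-squares estimate solves a linear system whose matrix is the Laplacian of that same network. The central algorithmic question is how long the agents must communicate to find it.

The control literature has mostly studied local iterations, such as the consensus-based method of Carron et al. (2014). Fabris et al. (2020) derive a Proximal Point (PP) scheme and characterize its best penalty through the Laplacian spectrum. Fabris et al. (2022) allow one parameter per agent. Tuning these schemes requires global information, and the tuned rate is still limited by the spectral gap. On two equal cliques joined by one link, for instance, the rate of the PP scheme is $1-O(n^{-2})$ for every penalty.

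In distributed computing, Forster et al. (2021) solve Laplacian systems to accuracy $\varepsilon$ in $n^{o(1)}(D+\sqrt n)\log(1/\varepsilon)$ rounds, and prove a lower bound of $\tilde\Omega(D+\sqrt n)$. For known topologies, Anagnostides et al. (2022) replace $D+\sqrt n$ in both bounds by the shortcut quality of the graph, which can be about $\sqrt n$ even at logarithmic diameter. These lower bounds choose the Laplacian separately from the communication graph, through its weights. In the problem of Fabris et al. (2020), however, sensing and communication use the same links and all weights equal one. No better bound on general topologies appears to be known for that case.

This work shows that the unit-weight problem is polynomially easier. At polylogarithmic diameter, $\tilde O(n^{1/3})$ rounds suffice on every graph and $\tilde O(n^{1/4})$ rounds suffice when $m=O(n)$. Both exponents are optimal. For polynomially bounded weights, the factor $n^{o(1)}$ of Forster et al. is reduced to a polylogarithm. The algorithm is randomized and needs no prior knowledge of the graph.

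The scheme corrects the estimates of whole groups of agents at once. The groups are level sets of the response of an exact PP step to an impulse. Two facts about these responses carry the proof. First, the agents can find all the groups from polylogarithmically many superposed responses, because the interference left after decoding has small energy (Lem. 2). Second, with unit weights a group of $s$ agents has internal radius $\tilde O(D+\sqrt{sD})$, whereas a general connected set can have radius of order $s$ (Lem. 4).

Several tools are borrowed:

- additive multilevel corrections (Bramble et al., 1990) and level sets of resolvents (Andersen et al., 2006);
- spectral approximation by sampling (Spielman and Srivastava, 2011) and the Count-Min sketch (Cormode and Muthukrishnan, 2005);
- repeated halving of a regularizer (Li et al., 2013), which Kapralov et al. (2014) combine with sketches;
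- separate treatment of small and large groups (Kutten and Peleg, 1998);
- exponential weights for decay estimates (Agmon, 1982).

The lower bound adapts the networks of Peleg and Rubinovich (2000) and Das Sarma et al. (2012), and uses the argument that Haeupler et al. (2020) call a moving cut.

Sec. 2 states the problem and the main theorem. Sec. 3 derives the scheme, and Sec. 4 bounds its convergence rate and communication cost. Sec. 5 presents the topologies that give the lower bound, and Sec. 6 concludes.

## 2. System State Estimation Problem

### 2.1 Graph-Based Network Model

The network is a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes, $m$ edges and hop diameter $D$. Fix a constant $c\ge1$. Each edge has an integer weight $w_{ij}\in[1,n^c]$. The network has *unit weights* if all $w_{ij}=1$. The Laplacian $\mathbf L$ is the symmetric matrix with
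$$\|\mathbf x\|_{\mathbf L}^2:=\mathbf x^\top\mathbf L\mathbf x=\sum_{\{i,j\}\in\mathcal E}w_{ij}(x_i-x_j)^2 .$$
Its nonzero eigenvalues lie in $[n^{-2},2n^{c+1}]$. The upper bound follows from the degrees. The lower bound follows from $\|\mathbf x\|_2^2\le n\max_{i,j}(x_i-x_j)^2\le nD\|\mathbf x\|_{\mathbf L}^2$ for $\mathbf x\perp\mathbf 1$.

Communication follows the CONGEST model (Peleg, 2000). In each synchronous round, an agent may send $O(\log n)$ bits to each neighbor. Initially it has a unique $O(\log n)$-bit identifier, the weights of its links, its own measurements and private random bits.

Two standard primitives are used.

- In $O(D)$ rounds, the agents can build a breadth-first tree, number themselves $1,\dots,n$, learn $n$ and $m$, learn $D$ within a factor of two, and check whether the weights are unit.
- In $O(D+q)$ rounds, pipelining on this tree makes $q$ network-wide sums of $O(\log n)$-bit numbers known to everyone. The same holds for a set of at most $q$ labels of $O(\log n)$ bits, each initially held by one or more agents.

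The notation $\tilde O$ hides powers of $\log n$, and constants may depend on $c$. The symbol $\preceq$ denotes the semidefinite order. Minima, products and inequalities of vectors are entrywise.

### 2.2 Problem Statement

For each neighbor $j\in\mathcal N_i$, agent $i$ holds a measurement $\tilde x_{ij}$ of $x_j-x_i$. Measurements have finite precision and are scaled to be integers in $[-n^c,n^c]$. The least-squares cost is
$$h(\mathbf x)=\frac12\sum_{i\in\mathcal V}\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j+\tilde x_{ij})^2 .$$
Its gradient is $2(\mathbf L\mathbf x-\mathbf b)$, where $b_i=\frac12\sum_{j\in\mathcal N_i}w_{ij}(\tilde x_{ji}-\tilde x_{ij})$. Let $\mathbf x^\star$ be a minimizer. It is unique up to an additive constant.

**Problem 1.** Given $\varepsilon>0$, each agent $i$ must output a number $\hat x_i$ such that
$$\|\hat{\mathbf x}-\mathbf x^\star\|_{\mathbf L}\le\varepsilon\|\mathbf x^\star\|_{\mathbf L}.$$
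Equivalently, $h(\hat{\mathbf x})-h(\mathbf x^\star)\le\varepsilon^2\big(h(\mathbf 0)-h(\mathbf x^\star)\big)$.

With unit weights, $h$ is the cost of Fabris et al. (2020). Define
$$\tau=\begin{cases}\min\{(nD)^{1/3},\,(mD^2)^{1/4}\}&\text{for unit weights},\\ \sqrt n&\text{for general weights}.\end{cases}$$

**Theorem 1.** *In the model of Sec. 2.1, the following statements hold for each of the two classes of weights.*

*(i) For $n^{-c}\le\varepsilon\le1/2$, a randomized algorithm solves Problem 1 on every network in $\tilde O(D+\tau)$ rounds, with probability at least $1-n^{-2}$.*

*(ii) Let $10\log_2n\le D\le n\le m$. Suppose an algorithm solves Problem 1 with $\varepsilon=1/2$ and probability at least $3/4$ on all networks with at most $n$ nodes, at most $m$ edges and diameter at most $D$. Then it needs $\Omega(D+\tau/\log n)$ rounds in the worst case, even if the agents know the weighted graph in advance.*

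## 3. Self-Tuning PP-Based Solution

### 3.1 Preliminary Observations

For $\rho>0$, put $\mathbf L_\rho=\mathbf L+\rho\mathbf I$ and $\|f\|_\rho^2=f^\top\mathbf L_\rho f$. The exact PP step minimizes $h(\mathbf x)+\rho\|\mathbf x-\mathbf x(k)\|_2^2$ and gives
$$\mathbf x(k+1)=\mathbf R_\rho\mathbf x(k)+\mathbf L_\rho^{-1}\mathbf b,\qquad \mathbf R_\rho=\rho\mathbf L_\rho^{-1}.$$
The matrix $\mathbf R_\rho$ is symmetric and stochastic. Its column $g_z=\mathbf R_\rho\mathbf e_z$ is called the *response* of agent $z$. It satisfies
$$\mathbf L_\rho g_z=\rho\,\mathbf e_z,\qquad 0\le g_z\le1,\qquad \sum_z g_z(i)=1\quad\text{for all }i. \tag{1}$$

For $0\le a\le a'$, define the *slice* $[f]_a^{a'}=\min(f,a')-\min(f,a)$.

**Lemma 1.** *Every slice of a response satisfies $\|[g_z]_a^{a'}\|_\rho^2\le\rho(a'-a)$.*

*Proof.* Let $f=[g_z]_a^{a'}$. The slicing map is nondecreasing, is 1-Lipschitz and vanishes at zero. Hence
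$$(f(i)-f(j))^2\le(f(i)-f(j))(g_z(i)-g_z(j)),\qquad f(i)^2\le f(i)g_z(i).$$
Summing gives $\|f\|_\rho^2\le f^\top\mathbf L_\rho g_z=\rho f(z)\le\rho(a'-a)$. ∎

The agents will know a response only up to interference from other responses. A uniformly small error can in general have large energy, so its structure matters.

Call $f$ a *potential* if $\mathbf L_\rho f\ge0$. Potentials are nonnegative, and sums of responses are potentials. The minimum of two potentials is also a potential. Indeed, at a node where $f_1\le f_2$, replacing $f_1$ by $\min(f_1,f_2)$ can only lower the values at the neighbors, which can only raise that entry of $\mathbf L_\rho f_1$.

**Lemma 2.** *Let $u>0$ and $0<\gamma\le1/2$. If $\eta$ is a potential with $\eta\le\gamma u$, then*
$$\big\|[g_z+\eta]_u^{2u}-[g_z]_u^{2u}\big\|_\rho^2\le8\gamma\rho u .$$

*Proof.* Write $g=g_z$ and $\xi=\min(\eta,2\gamma g)$. Where $g\ge u/2$ one has $\xi=\eta$. Elsewhere $g+\xi\le g+\eta\le u$. Therefore $[g+\eta]_u^{2u}=[g+\xi]_u^{2u}$.

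Since $\xi$ is a potential and $\xi\le 2\gamma g$,
$$\|\xi\|_\rho^2=\xi^\top\mathbf L_\rho\xi\le2\gamma\, g^\top\mathbf L_\rho\xi=2\gamma\rho\,\xi(z)\le\gamma\rho u .$$

For $a\in\{u,2u\}$, let $f_a=\min(g+\xi,a)-\min(g,a)$. Because $0\le\xi\le\gamma u$,
$$f_a=\min\big(\xi,(a-g)_+\big)=\min\big(\xi,\ \gamma u-[g]_{a-\gamma u}^{a}\big).$$
Across an edge, the squared difference of a minimum is at most the sum of the squared differences of its two arguments. Also $0\le f_a\le\xi$. Lem. 1 then gives
$$\|f_a\|_\rho^2\le\|\xi\|_\rho^2+\big\|[g]_{a-\gamma u}^a\big\|_{\mathbf L}^2\le2\gamma\rho u .$$
The vector in the statement is $f_{2u}-f_u$, so the triangle inequality finishes the proof. ∎

### 3.2 Solution Derivation

The scheme uses the penalties $\rho_p=2^{-p}\rho_0$ for $p=0,\dots,\bar p$. Here $\rho_0$ is the smallest power of two that is at least $2n^{c+1}$, and $\bar p=O(\log n)$ is the first index with $\rho_{\bar p}\le n^{-2}$.

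Let $\Lambda$ be the smallest power of two that is at least $C\log_2n$, and set
$$\gamma=\Lambda^{-3},\qquad N=\Lambda^4,\qquad U=\{2^{-1},2^{-2},\dots,u_{\min}\},$$
where $u_{\min}$ is the largest power of two not exceeding $\gamma/n$. The constant $C=C(c)$ is taken large enough for the union bound in Lem. 3 and for
$$\Lambda\ge\max\{2^{13},\ \bar p,\ |U|+1,\ \ln(16n/u_{\min})\}.$$
The step size is $\alpha=1/(256\Lambda)$. The working precision $\zeta=n^{-O(1)}$ is the largest power of two such that
$$\zeta\le\gamma u_{\min},\qquad 2\rho_0n\zeta^2\le\gamma\rho_{\bar p}u_{\min}. \tag{2}$$

The agents construct gain matrices $\mathbf P_0,\dots,\mathbf P_{\bar p}$, starting from $\mathbf P_0=\rho_0^{-1}\mathbf I$. Level $p\ge1$ uses the responses for $\rho=\rho_p$ and has four steps.

**Step 1 (sampling).** For each $u\in U$, draw $N$ independent sets $S\subseteq\mathcal V$, called *batches of height $u$*. Each agent joins each such batch independently with probability $u$, using its private random bits.

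**Step 2 (superposition).** For each batch $S$, the root broadcasts $\Lambda$ independent hash functions $H_t:\mathcal V\to\{1,\dots,2\Lambda/\gamma\}$. They come from a universal family, so two distinct agents collide with probability at most $\gamma/(2\Lambda)$. Each function takes $O(\log n)$ bits to describe (Carter and Wegman, 1979).

For each $t$ and each hash value $\beta$, consider
$$y_{t,\beta}=\sum_{z\in S:\,H_t(z)=\beta}g_z .$$
By (1), this vector solves $\mathbf L_\rho y=d$, where $d(z)=\rho$ for the agents in the sum and $d(z)=0$ otherwise. Each agent knows its own entry of $d$. Starting from zero, the agents run a sufficiently large constant times $\Lambda^3$ iterations of
$$y\leftarrow y-\alpha\mathbf P_{p-1}(\mathbf L_\rho y-d). \tag{3}$$
They round the result to the nearest multiple of $\zeta$ and call it $\tilde y_{t,\beta}$.

**Step 3 (decoding).** For each batch and every $z\in\mathcal V$, agent $i$ computes locally
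$$\tilde g_z(i)=\min_t\tilde y_{t,H_t(z)}(i).$$
Each pair $a=(S,z)$ with $z\in S$ is a *group*. If $u_a$ is the height of $S$, the *profile* and the *region* of the group are
$$\varphi_a=[\tilde g_z]_{u_a}^{2u_a},\qquad \Omega_a=\{i:\tilde g_z(i)>u_a/2\}.$$

**Step 4 (gain update).** Summing over the groups of this level, set
$$\mathbf Q_p=\sum_a\frac{\varphi_a\varphi_a^\top}{N\rho u_a},\qquad \mathbf P_p=\mathbf P_{p-1}+\mathbf Q_p .$$
The gains are stored implicitly: each agent keeps its own entries of the profiles. Sec. 4.2 shows how to multiply by them.

After the last level, the estimate is computed by
$$\Sigma_{\mathbf P}:\qquad\mathbf x(k+1)=\mathbf x(k)-\alpha\mathbf P_{\bar p}\big(\mathbf L\mathbf x(k)-\mathbf b\big),\qquad\mathbf x(0)=\mathbf 0. \tag{4}$$

**Remark 1.** Prop. 1 below implies that $\mathbf M=(\alpha\mathbf P_{\bar p})^{-1}-\mathbf L$ is positive definite. Thus (4) is an exact PP step, since it minimizes $h(\mathbf x)+(\mathbf x-\mathbf x(k))^\top\mathbf M(\mathbf x-\mathbf x(k))$. The scheme of Fabris et al. (2020) has the form (4) with the diagonal gain $1/(\deg(i)+\rho/2)$.

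## 4. Convergence Analysis

### 4.1 Spectral Properties of the Gains

Fix a level. For a batch $S$ and any agent $z$, define the *interference*
$$\eta_z=\min_t\sum_{z'\in S\setminus\{z\}:\,H_t(z')=H_t(z)}g_{z'} .$$
It is a potential, and
$$\min_t y_{t,H_t(z)}=\mathbb 1_{\{z\in S\}}\,g_z+\eta_z. \tag{5}$$
For a group $a=(S,z)$, let $\psi_a=[g_z]_{u_a}^{2u_a}$ be its ideal profile, and put
$$\mathbf Y=\sum_a\frac{\psi_a\psi_a^\top}{N\rho u_a}.$$
The vectors $\eta_z$ and the matrix $\mathbf Y$ depend only on the graph and on the random choices at this level.

**Lemma 3.** *With probability at least $1-n^{-2}$, the following hold at every level.*

*(a) For each agent $i$, at most $16N$ groups $a=(S,z)$ satisfy $g_z(i)>u_a/4$.*

*(b) For each batch of height $u$ and each $z\in\mathcal V$, one has $\eta_z\le\gamma u$.*

*(c) $\mathbb E\mathbf Y\preceq2\mathbf Y+\gamma\mathbf L_\rho^{-1}$.*

*Proof.* A sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr(X>x)\le e^{(e-1)\mathbb EX-x}$.

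By (1), the count in (a) has mean
$$N\sum_z\ \sum_{u\in U:\,u<4g_z(i)}u\le8N .$$
It therefore exceeds $16N$ with probability at most $e^{-2N}$.

For (b), fix a batch and agents $i,z$. The sum $\sum_{z'\in S}\min(g_{z'}(i)/u,1)$ has mean at most 1, so it exceeds $\Lambda$ with probability at most $e^{2-\Lambda}$. Condition on a set $S$ for which it does not. For each $t$, the terms with $z'\ne z$ and $H_t(z')=H_t(z)$ have expected total at most $\gamma/2$. With probability at least $1/2$, their total is at most $\gamma<1$. In that case none of them was truncated, and $\eta_z(i)\le\gamma u$. All $\Lambda$ hash functions fail with probability at most $2^{-\Lambda}$.

For (c), use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent $n\times n$ matrices satisfy $0\preceq\mathbf X_j\preceq\mathbf W/\Lambda$, where $\mathbf W=\sum_j\mathbb E\mathbf X_j$ is positive definite. Then $\sum_j\mathbf X_j\succeq\mathbf W/2$ except with probability at most $ne^{-\Lambda/8}$.

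Every vector satisfies $ff^\top\preceq\|f\|_\rho^2\,\mathbf L_\rho^{-1}$. By Lem. 1, $\mathbf Y$ is thus a sum of independent terms, one per batch and agent, each at most $\mathbf L_\rho^{-1}/N$. Add $\Lambda$ deterministic terms equal to $\mathbf L_\rho^{-1}/N$. The bound applies with $\mathbf W=\mathbb E\mathbf Y+\gamma\mathbf L_\rho^{-1}$ and yields (c).

A union bound over at most $n^2\Lambda^{O(1)}$ events completes the proof. ∎

For the rest of Sec. 4, the conclusions of Lem. 3 are assumed to hold.

**Proposition 1.** *For every batch of height $u$, at every level, and every $z\in\mathcal V$,*
$$\big\|\tilde g_z-\mathbb 1_{\{z\in S\}}g_z\big\|_\infty\le u/8. \tag{6}$$
*For $p=0,\dots,\bar p$,*
$$\frac1{8\Lambda}\mathbf L_{\rho_p}^{-1}\preceq\mathbf P_p\preceq256\Lambda\,\mathbf L_{\rho_p}^{-1}. \tag{7}$$
*Finally, for all measurements, scheme $\Sigma_{\mathbf P}$ satisfies*
$$\|\mathbf x(k+1)-\mathbf x^\star\|_{\mathbf L}\le\big(1-2^{-12}\Lambda^{-2}\big)\|\mathbf x(k)-\mathbf x^\star\|_{\mathbf L}. \tag{8}$$

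*Proof.* Claims (6) and (7) are proved by induction on $p$. At $p=0$ there are no batches, and $\mathbf L_{\rho_0}^{-1}\preceq\mathbf P_0\preceq2\mathbf L_{\rho_0}^{-1}$. Let $p\ge1$ and $\rho=\rho_p$.

*Accuracy of the profiles.* One has $\mathbf L_\rho\preceq\mathbf L_{2\rho}\preceq2\mathbf L_\rho$. By (7) at level $p-1$, the eigenvalues of $\alpha\mathbf L_\rho^{1/2}\mathbf P_{p-1}\mathbf L_\rho^{1/2}$ therefore lie in $[2^{-12}\Lambda^{-2},1]$. Each iteration of (3) contracts the error in $\|\cdot\|_\rho$ by the factor $1-2^{-12}\Lambda^{-2}$.

The initial error is $\|y_{t,\beta}\|_\rho\le\sqrt{\rho n}$, and $\|f\|_\infty\le\|f\|_\rho/\sqrt\rho$ for every $f$. Hence $O(\Lambda^3)$ iterations bring the entrywise error below $\zeta/2$. After rounding, $\|\tilde y_{t,\beta}-y_{t,\beta}\|_\infty\le\zeta$.

It follows that $\tilde g_z$ is entrywise within $\zeta$ of the vector in (5). Since $\gamma u+\zeta\le u/8$, Lem. 3(b) gives (6).

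For a group of height $u$, the profile $\varphi_a$ is entrywise within $\zeta$ of $[g_z+\eta_z]_u^{2u}$. By (2) and $\mathbf L_\rho\preceq2\rho_0\mathbf I$, this difference has $\|\cdot\|_\rho$-norm at most $\sqrt{\gamma\rho u}$. Lems. 1 and 2 now give
$$\|\varphi_a-\psi_a\|_\rho^2\le16\gamma\rho u_a,\qquad\|\varphi_a\|_\rho^2\le4\rho u_a. \tag{9}$$

*Bounded overlap.* Suppose that vectors $f_a$ satisfy $\|f_a\|_\rho^2\le E$ and that each node lies in at most $s$ of their supports. Each edge meets at most $2s$ supports, so Cauchy–Schwarz gives
$$\Big\|\sum_at_af_a\Big\|_\rho^2\le2sE\sum_at_a^2\qquad\text{for all real }t_a.$$
Equivalently, $\sum_af_af_a^\top\preceq2sE\,\mathbf L_\rho^{-1}$.

By (6), both $\varphi_a$ and $\psi_a$ are supported in $\{g_z>u_a/4\}$. Lem. 3(a) allows $s=16N$. Apply the last inequality to $\varphi_a/\sqrt{N\rho u_a}$ and to $(\varphi_a-\psi_a)/\sqrt{N\rho u_a}$. With (9), this yields
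$$\mathbf Q_p\preceq128\,\mathbf L_\rho^{-1},\qquad \mathbf Y\preceq2\mathbf Q_p+1024\gamma\,\mathbf L_\rho^{-1}. \tag{10}$$
Summing the first inequality over the levels gives $\mathbf P_p\preceq(2+128p)\mathbf L_{\rho_p}^{-1}$. This implies the upper bound in (7).

*Lower bound.* Each response is a sum of at most $\Lambda$ slices:
$$g_z=[g_z]_0^{u_{\min}}+\sum_{u\in U}[g_z]_u^{2u}.$$
Also,
$$\mathbb E\mathbf Y=\rho^{-1}\sum_z\sum_{u\in U}[g_z]_u^{2u}\big([g_z]_u^{2u}\big)^\top.$$
Apply Cauchy–Schwarz to the slices, and bound the bottom slices by Lem. 1. Then
$$\rho^{-1}\mathbf R_\rho^2=\rho^{-1}\sum_zg_zg_z^\top\preceq\Lambda\big(\mathbb E\mathbf Y+nu_{\min}\mathbf L_\rho^{-1}\big).$$
By Lem. 3(c), (10) and $nu_{\min}\le\gamma$, the right side is at most $4\Lambda\mathbf Q_p+2050\Lambda\gamma\,\mathbf L_\rho^{-1}$. Since $\Lambda\ge2^{13}$,
$$\mathbf L_\rho^{-1}-\mathbf L_{2\rho}^{-1}=\rho\,\mathbf L_\rho^{-1}\mathbf L_{2\rho}^{-1}\preceq\rho^{-1}\mathbf R_\rho^2\preceq4\Lambda\mathbf Q_p+\frac1{2\Lambda}\mathbf L_\rho^{-1}.$$
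Sum this over levels $1,\dots,p$, and use $\mathbf L_{\rho_0}^{-1}\preceq\mathbf P_0$ and $p\le\Lambda$. The result is
$$\mathbf L_{\rho_p}^{-1}\preceq4\Lambda\mathbf P_p+\tfrac12\mathbf L_{\rho_p}^{-1},$$
which completes the induction.

*Convergence rate.* Since $\rho_{\bar p}\le n^{-2}$, the eigenvalues of $\mathbf L^{1/2}\mathbf L_{\rho_{\bar p}}^{-1}\mathbf L^{1/2}$ on $\mathbf 1^\perp$ lie in $[1/2,1]$. By (7), those of $\alpha\mathbf L^{1/2}\mathbf P_{\bar p}\mathbf L^{1/2}$ on $\mathbf 1^\perp$ lie in $[2^{-12}\Lambda^{-2},1]$. This proves (8). ∎

### 4.2 Communication Cost of Scheme $\Sigma_{\mathbf P}$

The number of iterations is now polylogarithmic. It remains to bound the cost of one iteration, which requires a sum over each group.

A group of small radius can use its own links, and a small number of groups can share the global tree. The difficult case would be many long, thin groups. The next lemma rules this out for unit weights. Every node of a proper subset is within $D$ hops of the complement, so a response leaks out of a thin set before it travels far.

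**Lemma 4.** *Let $0\le f\le1$ satisfy $(\mathbf Lf)(i)\le0$ for all $i\ne z$, and suppose that $\Omega=\{f>0\}$ is nonempty. Then $\Omega$ is connected and contains $z$.*

*Suppose also that the weights are unit and $\Omega\ne\mathcal V$. For $i\in\Omega$, let $\ell$ be its distance from $z$ in the subgraph induced by $\Omega$, and let $\lambda=\ln(2n/f(i))$. If this subgraph has $e(\Omega)$ edges, then*
$$\ell^2\le4D\lambda\,|\Omega|,\qquad\ell^3\le16D^2\lambda^2\,e(\Omega). \tag{11}$$

*Proof.* A component of $\Omega$ not containing $z$ would have an edge leaving it, and $f$ vanishes at the outer end of every such edge. The sum of $\mathbf Lf$ over that component would then be positive, contrary to the hypothesis. This proves the first claim.

Split $\Omega$ into layers according to the induced distance from $z$. Let $n_j$ be the size of layer $j$, and let $M_j\ge1$ be the number of edges between consecutive layers $j$ and $j+1$. Define $\theta$ to be constant on each layer, with $\theta(z)=0$ and with increment
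$$\delta_j=\frac1{4D\sqrt{M_j}}$$
from layer $j$ to layer $j+1$. Set $\theta=0$ outside $\Omega$. Put $v=e^\theta f$, and let $\mu_j$ be the maximum of $v$ on layer $j$.

From a maximizer in layer $j$, take a shortest path to $\mathcal V\setminus\Omega$. It has at most $D$ edges and ends where $v=0$. Hence
$$\mu_j^2\le D\sum_{\{x,y\}\text{ on the path}}(v(x)-v(y))^2. \tag{12}$$
All nodes of the path but the last lie in $\Omega$. Thus each of its edges has an endpoint in a layer whose index is within $D-1$ of $j$. The endpoints of an edge occupy at most two consecutive layers, so a given edge is used for at most $2D$ values of $j$. Therefore
$$\sum_j\mu_j^2\le2D^2\|v\|_{\mathbf L}^2. \tag{13}$$

Expanding edge by edge gives the identity
$$\|v\|_{\mathbf L}^2=(e^{2\theta}f)^\top\mathbf Lf+\sum_{\{x,y\}\in\mathcal E}v(x)v(y)\big(2\cosh(\theta(x)-\theta(y))-2\big).$$
By the hypothesis, the first term is at most $f(z)(\mathbf Lf)(z)\le n$. Only edges between consecutive layers contribute to the sum. Using $2\cosh\delta-2\le2\delta^2$ for $|\delta|\le1$, and then (13), the sum is at most
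$$\sum_j2\delta_j^2M_j\mu_j\mu_{j+1}\le\frac1{8D^2}\sum_j\mu_j^2\le\frac14\|v\|_{\mathbf L}^2 .$$
Thus $\|v\|_{\mathbf L}^2\le4n/3$, and (12) gives $v(i)\le2n$. Taking logarithms,
$$\sum_{j<\ell}M_j^{-1/2}=4D\,\theta(i)\le4D\lambda .$$

The graph is simple, so $\sqrt{M_j}\le\sqrt{n_jn_{j+1}}\le(n_j+n_{j+1})/2$. Hence $\sum_{j<\ell}\sqrt{M_j}\le|\Omega|$. Also $\sum_{j<\ell}M_j\le e(\Omega)$. The Cauchy–Schwarz and Hölder inequalities give
$$\ell^2\le\Big(\sum_{j<\ell}M_j^{-1/2}\Big)\Big(\sum_{j<\ell}M_j^{1/2}\Big),\qquad \ell^3\le\Big(\sum_{j<\ell}M_j^{-1/2}\Big)^2\Big(\sum_{j<\ell}M_j\Big),$$
and (11) follows. ∎

**Proposition 2.** *After Step 3 of level $p$, the agents can prepare for multiplication by $\mathbf P_p$ in $\tilde O(D+\tau)$ rounds. Each multiplication of $\mathbf P_p$ by a vector whose entries are fixed-point numbers with polylogarithmically many bits then takes $\tilde O(D+\tau)$ rounds.*

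*Proof.* The agents fix an integer $T$ with $D+\tau\le T=O(D+\tau)$. A group is labeled by its level, its batch index and its agent $z$, which takes $O(\log n)$ bits.

By (6), an agent $z\notin S$ never produces a value $\tilde g_z(i)>u/2$. Each agent therefore learns exactly which regions contain it, without knowing the sets $S$. For a group $a=(S,z)$ of height $u$, (6) also gives
$$\operatorname{supp}\varphi_a\subseteq\{g_z>7u/8\}\subseteq\{g_z>3u/4\}\subseteq\Omega_a\subseteq\{g_z>u/4\}. \tag{14}$$
By Lem. 3(a), each node lies in $O(\Lambda^5)$ regions over all levels. The same bound then holds for each edge.

For every new group with $z\in\Omega_a$, grow a breadth-first tree from $z$ inside $\Omega_a$, up to depth $T$. By the overlap bound, all these searches together take $\tilde O(T)$ rounds. Call a group *local* if its search reaches every agent of $\operatorname{supp}\varphi_a$, and *global* otherwise. Groups with zero profile are ignored.

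There are only $\tilde O(T)$ global groups. To see this, take a global group and an unreached agent $i$ in its support. Let $f=(g_z-3u/4)_+$. Away from $z$ one has $\mathbf Lg_z=-\rho g_z\le0$, and hence $\mathbf Lf\le0$ there.

By (14), the set $\Omega=\{f>0\}$ is contained in $\Omega_a$, and $f(i)\ge u/8$. By Lem. 4, $\Omega$ is connected and contains $z$. The distance from $z$ to $i$ inside $\Omega$ exceeds $T\ge D$, so $\Omega\ne\mathcal V$.

For general weights, this gives $|\Omega_a|>T$. The number of global groups is then $O(\Lambda^5n/T)=\tilde O(T)$.

For unit weights, (11) applies with $\lambda\le\Lambda$ and gives
$$|\Omega_a|\ge\frac{T^2}{4D\Lambda},\qquad e(\Omega_a)\ge\frac{T^3}{16D^2\Lambda^2}.$$
By the overlap bound, the number of global groups is at most
$$O(\Lambda^7)\min\Big\{\frac{nD}{T^2},\frac{mD^2}{T^3}\Big\}=\tilde O(T),$$
where the last step uses $T\ge\tau$.

The unreached agents announce the labels of the global groups over the global tree. This takes $\tilde O(T)$ rounds and completes the preparation.

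To multiply a vector $v$ by $\mathbf P_p$, it suffices to make each sum $\varphi_a^\top v$ known on $\operatorname{supp}\varphi_a$. Local groups sum and broadcast on their own trees, which have depth at most $T$ and overlap $O(\Lambda^5)$. Global groups use pipelining on the global tree. Both take $\tilde O(T)$ rounds. ∎

*Proof of Theorem 1(i).* The numbers of levels, batches, hash functions and hash values are all $\Lambda^{O(1)}$. Each run of (3) has $O(\Lambda^3)$ iterations. By (8), $O(\Lambda^3)$ iterations of (4) reach any accuracy $\varepsilon\ge n^{-c}$. The algorithm therefore performs polylogarithmically many broadcasts and multiplications by $\mathbf L$ or by a gain. Computing $\mathbf b$ and multiplying by $\mathbf L$ require only exchanges between neighbors.

All iterations can be carried out exactly. The profiles are multiples of $\zeta$, and $\alpha,N,\rho_p,u$ are powers of two. Each iteration thus adds $O(\log n)$ bits to the fixed-point representation. Every run starts from zero, so all numbers have $O(\log^4n)$ bits.

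Prop. 2 now gives $\tilde O(D+\tau)$ rounds in total. Each stage is run for its prescribed number of rounds, so this bound always holds. The output is correct on the event of Lem. 3. ∎

**Remark 2.** The tuning does not involve the measurements. It can be done once and reused for every later measurement set on the same network.

## 5. Worst-Case Topologies

This section proves Theorem 1(ii). Here $n,m,D$ denote the upper bounds in that statement, and $T$ is the worst-case number of rounds of the algorithm. All measurements below satisfy $\tilde x_{ji}=-\tilde x_{ij}$.

### 5.1 Case Study: Parallel Channels with Shared Hubs

The network below has many channels that conduct well enough to carry a response along their whole length. Its diameter is small only because of a few shared links, which cannot serve all channels at once.

Let $s=\lfloor D/10\rfloor$, let $J$ be a positive multiple of 4, and put $\ell=sJ$. Choose $(q,w)=(10J,1)$ for unit weights and $(q,w)=(1,100J^2)$ for general weights. In both cases $wq^2=100J^2$. Let $K=\lceil C_1\ell\log^2n\rceil$, where $C_1$ is a large constant.

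- There are hubs $h_0,\dots,h_J$. For $j\ge1$, hub $h_j$ is adjacent to $h_{j'}$, where $j'$ is obtained by clearing the lowest nonzero binary digit of $j$.
- There are $2K$ identical channels. Each has layers $0,\dots,\ell$ of $q$ nodes, and consecutive layers are completely joined by edges of weight $w$.
- Each channel has one *connector* for each $j=0,\dots,J$. This is a path of $s$ new nodes. Its first node is adjacent to all of layer $js$, and its last node is adjacent to $h_j$. These attaching edges count as part of the connector.

All edges other than those between layers have weight one.

Every node is within $2s+1$ hops of a hub, and every hub is within $1+\log_2J$ hops of $h_0$. If $J\le n$, the diameter is thus at most $4s+4+2\log_2J\le D$.

With unit weights, the network has $O(\ell^3\log^2n/D)$ nodes and $O(\ell^4\log^2n/D^2)$ edges. With general weights, both counts are $O(\ell^2\log^2n)$. The size limits are therefore met whenever
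$$\ell\le c_2\tau/\log n \tag{15}$$
for a small constant $c_2>0$. The weights, and the measurements used below, do not exceed the number of nodes.

**Proposition 3.** *If (15) holds, any algorithm that solves Problem 1 on this network with $\varepsilon=1/2$ and probability at least $3/4$ has $T\ge\ell/4$.*

*Proof.* *The input.* Draw $\sigma\in\{\pm1\}^K$ uniformly, and set $\sigma_{K+a}=-\sigma_a$. Orient connector 0 of channel $a$ from the hub toward layer 0. Assign the measurement $\sigma_a$ to its $q$ edges entering the layer and $q\sigma_a$ to its other edges. All remaining measurements are zero.

Then $\mathbf b$ equals $\sigma_a$ on layer 0 of channel $a$ and vanishes elsewhere. At $h_0$ the contributions cancel in pairs.

*The solution.* Regard weights as conductances. Let $f\ge0$ be the voltage in a single channel when the hubs are grounded and a unit current enters each node of layer 0. Since the signs sum to zero, one may take $\mathbf x^\star=\sigma_af$ on channel $a$ and $\mathbf x^\star=0$ on the hubs.

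By symmetry, $f$ is constant on each layer. A connector has resistance $r=s+1/q$, and the connectors together carry current $q$. The mean voltage of the $J+1$ attached layers is therefore
$$\bar f=\frac{qr}{J+1}\ge\frac{qs}{2J}.$$
The current between consecutive layers lies in $[0,q]$. So the layer voltages differ by at most $q\ell/(100J^2)\le\bar f/50$.

The energy $E$ of one channel is $q$ times the voltage of layer 0, so $E\le1.02\,q\bar f$. Call connector $j$ *far* if $j\ge J/4$. The far connectors of a channel carry energy at least
$$\frac34(J+1)\frac{(0.98\bar f)^2}{r}\ge0.72\,q\bar f\ge\frac23E .$$

*Recovering the signs.* For $a\le K$, consider the edge differences on the far connectors of channels $a$ and $K+a$. The two values of $\sigma_a$ give opposite vectors of exact differences, each with squared norm at least $4E/3$. Let $\hat\sigma_a$ be the sign whose vector is closer to the differences of the output $\hat{\mathbf x}$, with ties resolved as $+1$.

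Each wrong sign contributes at least $4E/3$ to $\|\hat{\mathbf x}-\mathbf x^\star\|_{\mathbf L}^2$. A successful run has squared error at most $\frac14\cdot2KE$. In such a run, at most $3K/8$ signs are wrong.

*The available information.* Give position $j$ to layer $j$, and position $js$ to hub $h_j$ and to the $s$ nodes of each connector $j$. Only agents at position 0 have inputs that depend on $\sigma$. Only edges between hubs change the position by more than one. At most $1+\log_2J$ of them span any given noninteger position, since those of equal length have disjoint interiors.

Fix the random bits of the algorithm. In round $t$, record the messages sent from positions at most $t-1$ to positions greater than $t$. They take $O(\log^2n)$ bits. By induction on $t$, the records up to round $t$ determine the states after round $t$ of all agents at positions greater than $t$. Indeed, every unrecorded message to such an agent comes from a position greater than $t-1$.

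Suppose $T<\ell/4$. Then the records determine all outputs on the far connectors, so $\hat\sigma$ takes at most $2^{O(\ell\log^2n)}$ values. By Hoeffding's inequality, a uniform $\sigma$ is within Hamming distance $3K/8$ of a given vector with probability at most $e^{-K/32}$. The success probability is therefore at most
$$2^{O(\ell\log^2n)}e^{-K/32}<3/4$$
for large $C_1$. Averaging over the random bits gives a contradiction. ∎

### 5.2 Ring Topology and Summary

The term $D$ in the lower bound comes from a ring.

**Proposition 4.** *On a unit-weight ring with an even number $\nu\ge4$ of nodes, solving Problem 1 with $\varepsilon=1/2$ and probability at least $3/4$ requires $T\ge3\nu/16-1$.*

*Proof.* Orient the ring and consider three inputs: all measurements $+1$, all measurements $-1$, and $+1$ on one half of the ring with $-1$ on the other. Some choice of random bits succeeds on all three. For the first two inputs $\mathbf b=\mathbf 0$, so all output differences must vanish.

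For the third input, every exact edge difference is $\pm1$. All but at most $4T+4$ edges have both endpoints farther than $T$ from the two junctions. These endpoints behave as they do under one of the first two inputs, so the output difference on such an edge is zero. Success then requires $\nu-4T-4\le\nu/4$. ∎

*Proof of Theorem 1(ii).* Prop. 4 with $\nu=2\lfloor D/2\rfloor$ gives $T=\Omega(D)$. If $c_2\tau/\log n<4s$, this already proves the claim. Otherwise, let $\ell$ be the largest multiple of $4s$ satisfying (15). Then Prop. 3 gives $T=\Omega(\tau/\log n)$. ∎

Table 1 summarizes the result at small diameter.

*Table 1. Worst-case rounds for $10\log_2n\le D\le\log^{O(1)}n$.*

| Network class | Forster et al. (2021) | Scheme $\Sigma_{\mathbf P}$, tuning included | Lower bound |
|---|---|---|---|
| Unit weights, $m=O(n)$ | $n^{1/2+o(1)}$ | $\tilde O(n^{1/4})$ | $\tilde\Omega(n^{1/4})$ |
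| Unit weights, any $m$ | $n^{1/2+o(1)}$ | $\tilde O(n^{1/3})$ | $\tilde\Omega(n^{1/3})$ |
| Integer weights up to $n^c$ | $n^{1/2+o(1)}$ | $\tilde O(n^{1/2})$ | $\tilde\Omega(n^{1/2})$ |

## 6. Conclusions

For equally weighted relative measurements and $D\ge10\log_2n$, the worst-case randomized round complexity of least-squares state estimation in the CONGEST model is $D+\min\{(nD)^{1/3},(mD^2)^{1/4}\}$, up to polylogarithmic factors. The upper bound holds at every diameter. It is attained by a PP scheme whose metric the agents construct themselves, and whose error contracts by a factor $1-\Omega(\log^{-2}n)$ per iteration.

The constants and logarithmic powers in the tuning stage are large, so the result is asymptotic and no advantage on small networks is claimed. Reducing these factors, removing the randomness and determining the complexity at very small diameter remain open.
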